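# Linear bandits under prefix-bounded corruption: near-minimax regret at subexponential horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits against the adaptive adversary of Kapoor, Patel and Kar, which sees the pulled arm and its reward and may corrupt an $\eta$ fraction of every prefix of the play. Without regularity assumptions on the contexts, the best known bounds pay order $\eta dT$ for this corruption in dimension $d$. We show that the price falls as the horizon grows. Suppose that rewards are bounded, $\eta$ is known, and context sets are i.i.d. from an arbitrary unknown distribution. For $(d/\eta)^{C_0}\le T\le \exp(d^{c_0})$, where $C_0,c_0>0$ are universal constants, the minimax uncorrupted regret is $T\min\{1,\eta d/\log T\}$ up to a factor $O(\log\log T)$. For fixed action sets of polynomial size, we determine the regret up to horizons exponential in $d$: it is $T\min\{1,\eta(d/\log T+\sqrt d)\}$ up to powers of $\log\log T$. The main tool is a trace inequality that limits the combined effect of estimation errors that are individually hard to detect. The algorithm for general contexts is not computationally efficient.

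**Keywords** Robust learning · Linear bandits · Minimax regret

## 1 Introduction

Recommendation and advertising systems learn from feedback that other parties can tamper with. Often the tampering is limited by a rate, as in the following two situations.

*Compromised traffic*: an attacker who controls a small share of the traffic cannot spend next year's fraudulent clicks today.

*Evading audits*: an attacker who wants to stay unnoticed must keep the running share of fake responses low at all times.

Kapoor et al. (2019) modelled such an attacker by allowing at most $\eta t$ corruptions in the first $t$ rounds, for every $t$. Their regret bound for linear contextual bandits needs *subset regularity*, which requires every sequence of available arms to stay well conditioned after deletions. They left the uncorrupted regret of linear bandits for future work.

Later work removed the regularity assumption but constrained only the total amount of corruption. Each corruption then costs order $d$, which gives $\eta dT$ here. The matching lower bound lets the adversary spend its whole budget at the start, and the prefix constraint forbids this.

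We show that the prefix constraint changes the answer. Every doubling of time gives the learner one more period in which only an $O(\eta)$ fraction of rewards is corrupted. For $d$ independent arms it is easy to exploit $m\approx\log T$ such periods, by examining $d/m$ arms in each. For general arms, the errors left by different periods add up, and the same idea gains only a factor $\sqrt m$. Our main result is that an adaptive search gains a factor of order $m/\log m$ on every action set, provided $\log d\le m\le d^{c_0}$.

### 1.1 Organization

Section 2 reviews earlier work and Sect. 3 fixes notation. Section 4 gives the model, the lower bound and a reduction to a query game. Section 5 presents the algorithms and their guarantees. Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Related works and our contributions

### 2.1 Bandits with a total corruption budget

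Lykouris et al. (2018) introduced bandits with a total corruption budget $C_{\rm tot}$. When the adversary sees the pulled arm, He et al. (2022) obtain regret $\tilde O(d\sqrt T+dC_{\rm tot})$ for linear contextual bandits. The second term is necessary (Bogunovic et al. 2021). Liu et al. (2024) show that, on a fixed action set, it improves to $\sqrt d\,C_{\rm tot}$ if the adversary must commit before seeing the arm.

Our adversary does see the arm. For i.i.d. contexts, Theorem 3 improves on $\eta dT$ by a factor of order $\log T/\log\log T$, which is a power of $d$ at the top of its range. For fixed action sets of polynomial size, Theorem 4 reaches $\tilde O(\eta\sqrt d\,T)$ once $\log T\ge\sqrt d$.

### 2.2 Contamination and misspecification

Chen et al. (2021) allow a constant fraction of corrupted rounds, chosen at random. Lattimore et al. (2020) show that a uniform error in the linear model can be amplified by about $\sqrt d$. The second part of our lower bound uses their nearly orthogonal arms.

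### 2.3 Searching with lies

Prefix-bounded errors are classical in combinatorial search (Aslam and Dhagat 1991; Borgstrom and Kosaraju 1993; Pelc 2002). Geometrically growing repetitions, and the exponential costs they lead to, come from that literature. Our reduction and lower bound adapt these ideas. The new difficulty is the upper bound for arbitrary linear structure.

### 2.4 Techniques

We use volumetric spanners (Hazan and Karnin 2016; Bhaskara et al. 2023) and the reduction from i.i.d. contexts to a fixed action set (Hanna et al. 2023). Passing to a prior and sampling actions from it follows Russo and Van Roy (2016) and Bubeck et al. (2015). The trace inequality is in the spirit of rank bounds for design matrices (Barak et al. 2011). Theorem 4 uses the debiasing method of Rhee and Glynn (2015).

## 3 Notation

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change between uses. We write $[n]=\{1,\dots,n\}$ and $\mathbb E[X;H]=\mathbb E[X\mathbb I\{H\}]$. The vector $z_D$ agrees with $z$ on $D$ and is zero elsewhere. Inverses are taken on the span of the action set. Throughout, $d\ge2$ and $0<\eta\le1/2$.

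## 4 Robust linear contextual bandits

### 4.1 Problem setting

In round $t$ the learner receives a finite set $A_t$ in the unit ball of $\mathbb R^d$ and pulls $x_t\in A_t$. The sets are i.i.d. from an unknown distribution, and a fixed action set is a special case. The clean reward lies in $[-1,1]$ and has conditional mean $\langle x_t,w^*\rangle$, where $\|w^*\|_2\le1$ is unknown. The learner knows $T$ and $\eta$.

### 4.2 Adversary model

The adversary knows $w^*$ and the learner's policy. After seeing the history, $x_t$ and the clean reward, it may replace the reward by any number in $[-1,1]$. For every $t$, it may do so in at most $\eta t$ of the first $t$ rounds.

### 4.3 Notion of regret

The uncorrupted regret is
$$\bar R_T^*=\mathbb E\sum_{t=1}^T\Big(\max_{x\in A_t}\langle x,w^*\rangle-\langle x_t,w^*\rangle\Big).$$
Regret measured on the received rewards differs from it by at most $2\eta T$.

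### 4.4 A minimax regret lower bound

**Theorem 1** *Let $d\ge400$ and $\log_2(4T)\le d/16$. For every policy there is an instance with a fixed set of $d$ arms on which*
$$\bar R_T^*\ge cT\min\{1,\eta d/\log(4T)\},$$
*and one with a fixed set of $d^2$ arms on which $\bar R_T^*\ge cT\min\{1,\eta\sqrt{d/\log d}\}$.*

### 4.5 A query game

Fix a finite set $\mathcal A\subset\mathbb R^d$ and an unknown $\theta$. A *query* is an action $a\in\mathcal A$ with a weight $\ell\in(0,1]$, and its answer is a number $y$. Queries are chosen adaptively and grouped into *epochs*, each of total weight at most 1. The answers are adversarial, subject to
$$\sum_{\text{queries in the epoch}}\ell\,|y-\langle a,\theta\rangle|\le\eta$$
in every epoch. We call $\eta$ the *tolerance*. Finally the learner outputs $\hat a$, whose *suboptimality* is $\max_a\langle a-\hat a,\theta\rangle$.

**Lemma 1** *Let $T\ge(d/\eta)^{C_0}$ for a sufficiently large constant $C_0$, and let $m=\lfloor\frac14\log_2T\rfloor$. Suppose that for every finite $\mathcal A$ in the unit ball there is a strategy with at most $m$ epochs and weights at least $d^{-4}$ whose expected suboptimality at tolerance $10\eta$ is at most $\varepsilon$ whenever $\|\theta\|_2\le1$. Then some bandit policy has $\bar R_T^*\le(\varepsilon+C\eta)T$. For a fixed action set, a strategy for that set suffices.*

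## 5 Near-minimax algorithms

### 5.1 Main results

**Theorem 2** *Let $c_0=1/1100$. There is a constant $m_0$ such that, whenever $\max\{m_0,\log d\}\le m\le d^{c_0}$, every finite $\mathcal A\subset\mathbb R^d$ has a query strategy with at most $m$ epochs, weights at least $d^{-4}$, and expected suboptimality at most $C\eta d\log m/m$.*

Combining this with Lemma 1 gives the main result.

**Theorem 3** *Let $(d/\eta)^{C_0}\le T\le\exp(d^{c_0})$. In the setting of Sect. 4, there is a policy that, for every context distribution, every $w^*$ and every adversary, satisfies*
$$\bar R_T^*\le C\,\eta T\,\frac{d\log\log T}{\log T}.$$

Since $\bar R_T^*\le2T$ always holds, Theorems 1 and 3 determine the minimax regret in this range up to a factor $O(\log\log T)$.

### 5.2 PROBE-LIN: an algorithm for arbitrary action sets

Every finite $\mathcal A$ contains a *spanner* $s_1,\dots,s_{2d}$, possibly with repetitions, such that $V_0=\sum_i s_is_i^\top$ satisfies $a^\top V_0^{-1}a\le1$ for all $a\in\mathcal A$. Thus every action is a combination of the $s_i$ with coefficients of Euclidean norm at most 1.

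Splitting the spanner among $m$ epochs leaves room for one error of order $\eta d/m$ in each part. An action with coefficients $\pm1/\sqrt m$ on these $m$ elements is then misjudged by $\eta d/\sqrt m$. The errors are too small to locate by testing spanner elements one at a time.

Our algorithm locates them by testing other actions. An action that collects many small errors can also test many locations at once. Errors may cancel within a test, so we group them into clusters and recover a whole cluster whenever part of it is detected.

Put $k=m/(200\log m)$ and rescale $\theta$ and the answers so that $\eta=k/d$. The goal becomes expected suboptimality $O(1)$. Set
$$M=m^4,\qquad\lambda=M^{-7},\qquad\zeta=M^{-18}.$$

**Definition 1** A *plan* consists of:

- a distribution $p$ on $\mathcal A$;
- actions $b_1,\dots,b_N$ with $V=\sum_i b_ib_i^\top\succeq V_0+d\,\mathbb E_p[aa^\top]$;
- a graph on $[N]$ of maximum degree at most $M^{224}$;
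- a set of at most $\zeta d/4$ *seeds* in $[N]$.

Given a plan, let $c(a)=(b_i^\top V^{-1}a)_{i\le N}$ and $I(a)=\{i:|c_i(a)|>\zeta\}$. Then
$$a=\sum_ic_i(a)b_i,\qquad\|c(a)\|_2\le1,\qquad Q:=d\,\mathbb E_p[c(a)c(a)^\top]\preceq \mathrm{Id}.\tag{1}$$

The algorithm takes a distribution over plans, chosen in Appendix B. Let $\bar p$ be the average of their distributions $p$. Let $q$ be the equal mixture of $\bar p$ and the uniform distribution on the spanner.

Once an estimate $\hat\theta$ is fixed, to *read $a$ at accuracy $u$* means to query it with weight $2k/(du)$ and subtract $\langle a,\hat\theta\rangle$ from the answer. The *work* of this reading is $1/u$.

> **Algorithm 1** PROBE-LIN
>
> 1. **Fit.** In one epoch, query with equal weights a list of $O(d^3)$ actions on which the average of $|\langle a,\phi\rangle|$ is at least $\frac12\mathbb E_q|\langle a,\phi\rangle|$ for all $\phi$. Let $\hat\theta$ be the least absolute deviations fit. Call $a$ *eligible* if $\langle a,\hat\theta\rangle$ is within $32m$ of its maximum.
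> 2. **Plan.** Draw a plan and set $\hat z=0\in\mathbb R^N$.
> 3. **Probe.** Draw a Poisson process of pairs $(a,u)\in\mathcal A\times[\lambda/6,M]$ with intensity $d$ times $p\otimes\text{Lebesgue}$. Read each $a$ at accuracy $u$. It is a *hit* if the reading exceeds $2u$ in absolute value.
> 4. **Explore.** Inspect all seeds, and all of $I(a)$ for every hit $a$. To *inspect* a new index $i$, read $b_i$ at accuracy $\zeta/4$. If the reading exceeds $\zeta/2$ in absolute value, store it in $\hat z_i$ and inspect all neighbours of $i$.
> 5. **Verify.** Let $\hat a$ maximize $\langle a,\hat\theta\rangle+\langle c(a),\hat z\rangle$ over eligible actions, with fixed tie-breaking. If all of $I(\hat a)$ has been inspected, return $\hat a$. Otherwise inspect $I(\hat a)$ and repeat this step.
>
> If the total work would exceed $40d\log m$, abort and return any eligible action.

### 5.3 Hidden errors do little harm

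Fix a plan and a vector $\phi$, which stands for $\theta-\hat\theta$. Let
$$z=(\langle b_i,\phi\rangle)_{i\le N},\qquad L(\phi)=d\,\mathbb E_{a'\sim p}|\langle a',\phi\rangle|.$$
Call $\phi$ *good* if $\|z\|_1\le M$ and $L(\phi)\le M$. Its *clusters* are the connected components of the subgraph induced by $S=\{i:|z_i|>\zeta\}$.

For a cluster $D$, let $H_D$ be the set of actions $a'$ such that $|\langle a',\phi\rangle|>\lambda$ and $I(a')$ meets $D$ but no other cluster. The *detection rate* of $D$ and its *effect* on an action $a$ are
$$\rho_D=d\,\mathbb E_{a'\sim p}\big[|\langle c(a'),z_D\rangle|;H_D\big],\qquad g_D=|\langle c(a),z_D\rangle|.$$
For good $\phi$, define $\mathrm{Loss}(a,\phi)=\sum_Dg_De^{-\rho_D/9}$, summing over clusters that contain no seed. Otherwise set $\mathrm{Loss}(a,\phi)=64m$. Finally, let
$$\Phi=\Big\{\phi\in\operatorname{span}\mathcal A:\sum_i|\langle s_i,\phi\rangle|\le16m\Big\}.$$

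**Lemma 2** *Under the assumptions of Theorem 2, for every finitely supported distribution $\mu$ on $\mathcal A\times\Phi$ there is a plan with $\mathbb E_\mu[\mathrm{Loss}(a,\phi)-L(\phi)/m]\le C$.*

The proof shows that the seedless clusters with detection rate at most $r$ have expected total effect $O(r+1)$, however many of them there are. Their total effect is the trace of an operator of rank at most $d$. Apart from terms that contribute $O(1)$, that operator has norm $O(r/d)$.

### 5.4 Longer horizons for small action sets

**Theorem 4** *Let the action set $\mathcal A$ be fixed, with $|\mathcal A|\ge2$, and let $(d/\eta)^{C_0}\le T\le2^d$. Some policy satisfies*
$$\bar R_T^*\le C\eta T\bigg(\frac{d\log^2d\,\sqrt{\log|\mathcal A|}}{\log T}+\sqrt d\bigg).$$

**Corollary 1** *Fix $\kappa\ge2$ and let $(d/\eta)^{C_0}\le T\le2^{d/16-2}$. Over fixed action sets with at most $d^\kappa$ arms, the minimax uncorrupted regret is*
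$$T\min\Big\{1,\ \eta\Big(\frac d{\log T}+\sqrt d\Big)\Big\}$$
*up to powers of $\log\log T$ and constants depending on $\kappa$.*

Indeed, if $\log T\le d^{c_0}$, the term $d/\log T$ dominates and Theorems 1 and 3 apply. Otherwise $\log d=O(\log\log T)$, and Theorems 1 and 4 apply.

## 6 Discussion and future work

In the range of Theorem 3, no i.i.d. linear contextual problem is harder than $d$ independent arms by more than a factor $O(\log\log T)$. We do not know whether that factor is necessary. It comes from probing at $O(\log m)$ scales of accuracy.

The exponent $c_0$ is very small and has not been optimized, so Theorem 3 is a statement about high dimension. For general action sets, we have not proved that the rate $d/\log T$ continues until it meets $\sqrt d$. The plans come from a minimax argument, and computing them efficiently is also open.

## A Proofs from Sect. 4

**Proof of Theorem 1** Take unit vectors $a_1,\dots,a_n$ whose pairwise inner products are at most $\beta\le1/2$ in absolute value. For the first claim use an orthonormal basis. For the second use $n=d^2$ and $\beta=4\sqrt{\log d/d}$. Normalized random sign vectors achieve this, by Hoeffding's inequality and a union bound. Put
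$$\rho=8\log_2(4T)/n\le\tfrac12,\qquad\Delta=\min\{1,\eta/(16\max\{\rho,\beta\})\}.$$
Let $w^*=\Delta a_J$ with $J$ uniform, and let clean rewards be $\pm1$.

First consider an adversary with no budget. If the pulled arm has mean $v$ and the reward has the sign of $v$, it flips the reward with probability $|v|/(1+|v|)$. It corrupts round $t$ with conditional probability $q_t=|v|/2$, and every observed reward is a fair coin. So the pulls are independent of $J$.

Call an arm *overplayed* if, for some $t\le T$, it is pulled more than $\rho t$ times in the first $t$ rounds. Each dyadic range of $t$ accounts for at most $2/\rho$ such arms. Hence at most $n/4$ arms are overplayed, and $a_J$ is one of them with probability at most $1/4$. If it is not, then for all $t$,
$$\sum_{s\le t}q_s\le\Delta(\rho+\beta)t/2\le\eta t/16.$$

Let $Z_t$ count the corruptions up to time $t$. The process $\exp(2Z_t-(e^2-1)\sum_{s\le t}q_s)$ is a nonnegative supermartingale. If $a_J$ is not overplayed and $Z_t>\eta t$, then $Z_t\ge1$ and the process is at least $e^{1.6}$. By the maximal inequality, this happens with probability less than $1/4$.

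The legal adversary imitates this one until it would exceed its budget, and then stops. With probability at least $1/2$ it never stops and $a_J$ is not overplayed. The regret is then at least $\Delta(1-\beta)(1-\rho)T\ge\Delta T/4$. Averaging over $J$ proves both claims. □

**Proof of Lemma 1** Take an $\eta$-net $\mathcal W$ of the unit ball with at most $(3/\eta)^d$ points. For $w\in\mathcal W$, let $\pi_w$ pull an arm maximizing $\langle x,w\rangle$. Some $\pi_w$ has regret at most $2\eta$ per round.

Use the first $t_0=\lceil\sqrt T\rceil$ context sets to compute the average $a_w$ of the arms that $\pi_w$ would pull. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ the mean clean reward of every $\pi_w$ is within $\eta$ of $\langle a_w,w^*\rangle$. Put $\mathcal A=\{a_w\}$ and $\theta=w^*$. For a fixed action set, use the arms themselves.

The epochs occupy the rounds $(n,2n]$ for $n=t_0,2t_0,\dots,2^{m-1}t_0$. To answer a query $(a_w,\ell)$, play $\pi_w$ for $\lfloor\ell n\rfloor\ge\ell n/2$ rounds and average the rewards. Play arbitrarily in unused rounds.

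Since $\ell n\ge d^{-4}\sqrt T$, Azuma's inequality shows that with probability at least $1-1/T$ all clean averages are within $\eta$ of their means. An epoch contains at most $2\eta n$ corruptions, each of size at most 2. They contribute at most $8\eta$ to its weighted error. So the answers satisfy tolerance $10\eta$ except with probability $2/T$.

Afterwards, play the policy output by the strategy. Comparing with an oracle that answers exactly from the first violation onward, its expected regret per round is at most $\varepsilon+4\eta+O(1/T)$. Exploration lasts at most $2T^{3/4}\le2\eta T$ rounds. □

## B Proofs from Sect. 5

**Existence of the spanner.** We recall the exchange argument of Bhaskara et al. (2023). Choose $s_1,\dots,s_{2d}$ to maximize $\det V_0$ on the span of $\mathcal A$, whose dimension is $d'\le d$. Let $h=a^\top V_0^{-1}a$. Replacing $s_i$ by $a$ multiplies the determinant by
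$$(1-s_i^\top V_0^{-1}s_i)(1+h)+(s_i^\top V_0^{-1}a)^2\le1.$$
Summing over $i$ gives $(2d-d')(1+h)+h\le2d$, so $h\le1$.

**Basic estimates.** Fix a plan and a good $\phi$. Write
$$X(a')=\langle a',\phi\rangle=\langle c(a'),z\rangle,\qquad Y_D(a')=\langle c(a'),z_D\rangle.$$
Both are at most $M$ in absolute value. By (1),
$$|S|\le M^{19},\quad\|z-z_S\|_2\le\sqrt{M\zeta},\quad|I(a')|\le M^{36},\quad p\{i\in I(a')\}\le M^{36}/d.\tag{2}$$
Let $\epsilon=2M^{-8}$, so that $M\zeta+\sqrt{M\zeta}\le\epsilon\le\lambda/2$. If $I(a')$ meets no cluster, then $|X(a')|\le\epsilon$. Similarly,
$$|X-Y_D|\le\epsilon\quad\text{and}\quad|Y_D|\le\tfrac32|X|\qquad\text{on }H_D.\tag{3}$$

**Proof of Lemma 2**

*Step 1: the plan.* Let $p$ be the law of $a$ under $\mu$. Draw $N=\lceil Cd\log d\rceil$ actions $b_i$ independently from the equal mixture $p'$ of $p$ and the uniform distribution on the spanner. We have
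$$4d\,\mathbb E_{p'}[aa^\top]=V_0+2d\,\mathbb E_p[aa^\top],$$
so $a^\top(\mathbb E_{p'}[aa^\top])^{-1}a\le4d$ on $\mathcal A$.

The matrix Chernoff bound (Tropp 2012) states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, with total mean $N\,\mathrm{Id}$, has least eigenvalue below $N/2$ with probability at most $de^{-N/(8R)}$. So the condition on $V$ holds with probability above $3/4$. By Markov's inequality and $\log d\le m$, we can fix the $b_i$ so that also $\mathbb E_\mu\|z\|_1\le Cm(\mathbb E_\mu L+m)$. For large $m_0$ this gives
$$64m\cdot\mu\{\phi\text{ is not good}\}\le1+\mathbb E_\mu L/m.\tag{4}$$

Let $\mu^\circ$ be the restriction of $\mu$ to pairs with good $\phi$, and put $\xi=M^{-47}$. Make $j$ a seed if $\mu^\circ\{j\in S\}>M^{38}/d$. By (2) there are at most $dM^{-19}\le\zeta d/4$ seeds.

Say that $i$ *points to* $j$ if $\mu^\circ\{i\in I(a),\ j\in S\}>\xi/d$. By (2), each $i$ points to at most $M^{102}$ indices, and at most $M^{121}$ indices point to any non-seed. Join distinct indices $j,j'$ by an edge if any of the following holds:

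- **(E1)** $|Q_{jj'}|>\xi$;
- **(E2)** $p\{j,j'\in I(a)\}>\xi/d$;
- **(E3)** neither is a seed, and some $i$ points to both.

By (1) and (2), these rules contribute degrees at most $M^{94}$, $M^{119}$ and $M^{223}$. So we have defined a plan.

*Step 2: a cluster has almost no signal outside $H_D$.* We claim that every good $\phi$ satisfies
$$\sum_D\mathbb E_p[Y_D^2;H_D^c]\le3M^{-6}/d.\tag{5}$$

By (E1), the cross terms in $\mathbb E_p(\sum_DY_D)^2$ total at most $M^2\xi/d$ in absolute value. By (1) and (2), $\mathbb E_p(X-\sum_DY_D)^2\le M\zeta/d$ and $\mathbb E_pX^2\le M^2/d$. Hence
$$\sum_D\mathbb E_pY_D^2\le\mathbb E_pX^2+4M^{-7}/d.$$

Now split $\mathbb E_pX^2$ into three parts.

- Actions with $|X|\le\lambda$ contribute at most $\lambda\,\mathbb E_p|X|\le M^{-6}/d$.
- By (E2), the set $I(a')$ meets two clusters with probability at most $|S|^2\xi/d$. These actions contribute at most $M^{-7}/d$.
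- Every other action lies in exactly one $H_D$, where $X^2\le Y_D^2+2\epsilon|X|$ by (3).

Therefore
$$\mathbb E_pX^2\le\sum_D\mathbb E_p[Y_D^2;H_D]+(M^{-6}+5M^{-7})/d.$$
Combining the two bounds gives (5).

*Step 3: the trace inequality.* A *piece* $\sigma$ consists of a pair $(a_\sigma,\phi_\sigma)$ in the support of $\mu^\circ$ and one of its seedless clusters $D_\sigma$ whose effect on $a_\sigma$ is $g_\sigma\ge M^{-2}$. Let $\Lambda$ give each piece the $\mu$-mass of its pair, and put $\nu=g\Lambda$. For each pair, $\sum_Dg_D\le\|z\|_2\le M$. So each pair has at most $M^3$ pieces, and $\nu$ has total mass at most $M$.

Write $H_\sigma$ and $\rho_\sigma$ for the set and the detection rate of the cluster of $\sigma$. Let $\Omega_r=\{\sigma:\rho_\sigma\le r\}$. We prove that for $r>0$,
$$\nu(\Omega_r)\le3r+8.\tag{6}$$

Let $\psi_\sigma=\pm z_{D_\sigma}$, with the sign chosen so that $\langle c(a_\sigma),\psi_\sigma\rangle=g_\sigma$. Define
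$$K(\sigma,\tau)=\langle c(a_\tau),\psi_\sigma\rangle.$$
If $a_\tau\in H_\sigma$, let $i$ be the least index in $I(a_\tau)\cap D_\sigma$. Call $\tau$ *near* $\sigma$ if $i$ points to an index in $D_\tau$, and *far* from $\sigma$ otherwise. Split $K=K_0+K_1+K_2$ according to whether $a_\tau\notin H_\sigma$, $\tau$ is near, or $\tau$ is far.

The index $i$ depends only on $\sigma$ and $a_\tau$. So by (E3), at most one piece of any pair is near $\sigma$. For $\sigma\in\Omega_r$ this gives
$$\int|K_1(\sigma,\tau)|\,\Lambda(d\tau)\le\rho_\sigma/d\le r/d.$$
The column sums $g_\tau^{-1}\int_{\Omega_r}|K_1(\sigma,\tau)|\,\nu(d\sigma)$ therefore have $\nu$-average at most $r/d$ over $\Omega_r$. Let $\Omega\subseteq\Omega_r$ be the set where they are at most $2r/d$. Then $\nu(\Omega)\ge\nu(\Omega_r)/2$. All remaining integrals in this step are over $\Omega$.

Let $\mathcal K$ and $\mathcal K_j$ be the operators on $L^2(\Omega,\nu)$ that integrate $K$ and $K_j$ against $f(\tau)\Lambda(d\tau)$. The Schur test gives
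$$\|\mathcal K_1\|\le\sqrt2\,r/d.\tag{7}$$

Next we build a projection that retains almost all the trace of $\mathcal K$. Let $\Pi$ project $\mathbb R^N$ onto the span of the vectors $c(a)$, which has dimension at most $d$. Put
$$\Sigma=\Pi\Big(\int\psi_\sigma\psi_\sigma^\top\,\nu(d\sigma)\Big)\Pi.$$
Let $\Pi'$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $M^{-5}/d$. Let $\Sigma^\dagger$ invert $\Sigma$ there and vanish on the orthogonal complement. The kernel $\psi_\tau^\top\Sigma^\dagger\psi_\sigma$, integrated against $\nu$, defines an orthogonal projection $P$ of rank at most $d$ on $L^2(\Omega,\nu)$. Moreover,
$$\operatorname{tr}(P\mathcal K)=\iint(\psi_\tau^\top\Sigma^\dagger\psi_\sigma)K(\sigma,\tau)\,\nu(d\sigma)\Lambda(d\tau)=\int\langle\Pi'\psi_\tau,c(a_\tau)\rangle\,\Lambda(d\tau).$$
With $\Pi$ in place of $\Pi'$, the last integral equals $\nu(\Omega)$. By Cauchy–Schwarz, the difference is at most
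$$\Big(\int\|(\Pi-\Pi')\psi\|_2^2\,d\nu\Big)^{1/2}\Big(\int g^{-1}d\Lambda\Big)^{1/2}\le(M^{-5})^{1/2}(M^5)^{1/2}=1.$$
Thus $\nu(\Omega)\le1+\sum_{j=0}^2|\operatorname{tr}(P\mathcal K_j)|$. We bound the three traces.

**The term $\mathcal K_0$.** We have $g_\sigma/g_\tau\le M^3$, and each pair has at most $M^3$ pieces. So (5) bounds the Hilbert–Schmidt norm:
$$\|\mathcal K_0\|_{\rm HS}^2=\iint K_0(\sigma,\tau)^2\,\frac{g_\sigma}{g_\tau}\,\Lambda(d\sigma)\Lambda(d\tau)\le\frac3d.$$
Hence $|\operatorname{tr}(P\mathcal K_0)|\le\sqrt d\,\|\mathcal K_0\|_{\rm HS}\le\sqrt3$.

**The term $\mathcal K_1$.** By (7), $|\operatorname{tr}(P\mathcal K_1)|\le d\|\mathcal K_1\|\le\sqrt2\,r$.

**The term $\mathcal K_2$.** Put $v_\sigma=\int K_2(\sigma,\tau)\psi_\tau\,\Lambda(d\tau)$. A pair contributes to coordinate $j$ of $v_\sigma$ only if its set $S$ contains $j$ and its set $I(a)$ contains some $i\in D_\sigma$ that does not point to $j$. Hence
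$$\|v_\sigma\|_\infty\le M^2|D_\sigma|\,\xi/d\le M^{-26}/d.$$
By (3), $\|v_\sigma\|_1\le M\rho_\sigma/d\le2M^2/d$. So $\|v_\sigma\|_2\le\sqrt2M^{-12}/d$, and
$$|\operatorname{tr}(P\mathcal K_2)|=\Big|\int v_\sigma^\top\Sigma^\dagger\psi_\sigma\,\nu(d\sigma)\Big|\le\frac{\sqrt2M^{-12}}d\cdot dM^5\cdot M\cdot M\le1.$$

Altogether $\nu(\Omega_r)\le2(\sqrt2r+\sqrt3+2)$, which proves (6).

*Step 4: summing up.* Consider the clusters of a good pair with effect below $M^{-2}$. At most $M^2$ of them contain a coordinate with $|z_i|>1/M$, and these have total effect at most 1. The others lie among the coordinates with $|z_i|\le1/M$, which together have Euclidean norm at most 1. So they too have total effect at most 1. By (6),
$$\int\mathrm{Loss}\;d\mu^\circ\le2+\sum_{r\ge1}(3r+8)e^{-(r-1)/9}\le C.$$
Adding (4) completes the proof. □

**Proof of Theorem 2**

*Choosing the plans.* Take a finite $\Phi_0\subset\Phi$ that approximates every point of $\Phi$ within $k/d$ in the norm $\max_a|\langle a,\cdot\rangle|$. Each plan has a payoff vector $\mathrm{Loss}-L/m$, indexed by the finite set $\mathcal A\times\Phi_0$. By Lemma 2 and the separating hyperplane theorem, some finite mixture of plans has expected payoff at most $C+1$ at every pair. Run Algorithm 1 with this mixture.

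*The fit.* The spanner gives
$$\max_a|\langle a,\phi\rangle|\le\sum_i|\langle s_i,\phi\rangle|\le4d\,\mathbb E_q|\langle a,\phi\rangle|.$$
The unit sphere of the norm $\mathbb E_q|\langle a,\cdot\rangle|$ has a $\frac1{10}$-net of size $e^{O(d)}$. Hoeffding's inequality on this net shows that $O(d^3)$ samples from $q$ provide the list required in step 1.

The fit then satisfies $\mathbb E_q|\langle a,\theta-\hat\theta\rangle|\le4k/d$. Taking $\theta$ and $\hat\theta$ in the span of $\mathcal A$, we get $\theta-\hat\theta\in\Phi$. So an optimal action $a^*$ is eligible, and every eligible action has suboptimality at most $64m$.

Let $\phi\in\Phi_0$ approximate $\theta-\hat\theta$. The average of $L(\phi)$ over the mixture is $d\,\mathbb E_{\bar p}|\langle a,\phi\rangle|\le9m$. The plan is drawn after $\phi$ is determined, so
$$\mathbb E\,\mathrm{Loss}(a^*,\phi)\le C.\tag{8}$$
Every accuracy used satisfies $u\ge\zeta/4\ge2k/d$. Hence all weights are at most 1, and a reading at accuracy $u$ is within $u$ of $\langle a,\phi\rangle$. If $\phi$ is not good for the plan, the suboptimality is at most $\mathrm{Loss}(a^*,\phi)$. Assume from now on that it is good.

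*The work.* The work of the probes has mean $d\log(6M^8)$ and variance at most $6d/\lambda$. It exceeds its mean by $d$ with probability at most $1/M$.

A hit requires $|X|>u$, and the expected number of such probes is at most $L(\phi)\le M$. So there are at most $M^2$ hits, except with probability $1/M$.

A stored index has $|z_i|>\zeta/4$, so at most $4M^{19}$ indices are stored. Step 5 ends after any pass that stores nothing new. Inspecting the seeds takes work at most $d$. By (2) and the degree bound, all other inspections take work at most $M^{262}\le d$. Thus the algorithm aborts with probability at most $2/M$, which adds $O(1)$ to the expected suboptimality.

In every case, the readings have total weight at most $80k\log m=2m/5$. Opening a new epoch whenever the next query does not fit uses at most $4m/5+2\le m$ epochs, including the first. All weights are at least $d^{-4}$.

*The error.* If one index of a cluster is inspected, the whole cluster is stored. This happens for every cluster that contains a seed. It also happens for $D$ whenever a probe has $a\in H_D$ and $u<|X(a)|/3$. By (3), the number of such probes is Poisson with mean at least
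$$\tfrac d6\,\mathbb E_p[|X|;H_D]\ge\rho_D/9.$$
So, whatever the answers are, the probability that the algorithm finishes without storing $D$ is at most $e^{-\rho_D/9}$.

At termination, $z-\hat z$ is the sum of $z_D$ over the missed clusters and a remainder whose $i$th entry is at most $\min\{\zeta,|z_i|\}$ in absolute value. The remainder has Euclidean norm at most 1. No missed cluster meets $I(\hat a)$, so $|\langle c(\hat a),z-\hat z\rangle|\le2$. Since $\hat a$ maximizes the estimated value,
$$\langle a^*-\hat a,\theta\rangle\le\sum_{D\text{ missed}}|\langle c(a^*),z_D\rangle|+3+2k/d.$$
By (8), the expected suboptimality is $O(1)$. Undoing the rescaling multiplies it by $\eta d/k=200\eta d\log m/m$. □

**Proof of Theorem 4** By Lemma 1, it suffices to give a strategy with $m=\lfloor\frac14\log_2T\rfloor$ epochs at tolerance $\eta'=10\eta$. Let $J$ be the least nonnegative integer with $16d(J+1)\le m2^J$. Then $J=O(\log d)$ and $2^J=O(d\log d/m)$.

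Process the spanner elements in turn. Query $s_i$ with weights $2^{j-J}$ for $j=0,1,\dots$, and toss a fresh fair coin after each answer to decide whether to continue. Stop at level $J$ at the latest. If the last level is $G$ and the answers are $y_0,\dots,y_G$, set
$$\hat y_i=y_0+\sum_{j=1}^G2^j(y_j-y_{j-1}).$$

The error $e_j=y_j-\langle s_i,\theta\rangle$ satisfies $|e_j|\le\eta'2^{J-j}$, so $|\hat y_i-\langle s_i,\theta\rangle|\le\eta'2^J(1+3J)$. Condition on the history before $s_i$ is processed. Because each coin is fresh,
$$\mathbb E[2^je_{j-1};G\ge j]=\mathbb E[2^{j-1}e_{j-1};G\ge j-1].$$
The conditional bias of $\hat y_i$ therefore telescopes to $\mathbb E[2^Je_J;G=J]$, which is at most $\eta'$ in absolute value.

Estimate $\langle a,\theta\rangle$ by $\sum_i(s_i^\top V_0^{-1}a)\hat y_i$, and return the action with the largest estimate. The coefficients have Euclidean norm at most 1. By Azuma's inequality and a union bound over $\mathcal A$, the expected maximum error is at most
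$$\eta'\sqrt{2d}+C\eta'2^J(1+J)\sqrt{\log|\mathcal A|}.$$

The total weight is a sum of independent variables in $[0,2]$, with mean $2d(J+1)2^{-J}\le m/8$. Abort if it would exceed $m/4$, so that the queries fit into $m$ epochs. An abort has probability at most $e^{-cm}$, which is at most $\eta$ for large $C_0$, and it costs suboptimality at most 2. □
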